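# Near-Optimal Consensus Weights on Every Branch of an Arbitrary Connected Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jafarizadeh and Jamalipour gave fastest consensus weights for five types of branches, each attached by one bridge, that do not depend on the rest of the network. This paper treats every branch and every way of attaching it, for symmetric real weights. If a subgraph meets the rest of the network in $k$ nodes, then weights computed from that subgraph and those nodes alone can be completed, in every network, to weights whose spectral gap is within a factor $O(k\log 2k)$ of the optimum. The factor does not depend on the sizes or degrees of either part. A loss of order $k$ is unavoidable in the worst case, so the bound is sharp up to the logarithm. For induced branches compared with the best nonnegative weights, the worst-case loss is $\Theta(k)$. For a branch attached by one bridge the loss is at most $2$, and the best of $m$ precomputed weightings loses at most $1+1/m$, where the order $1/m$ is sharp.**

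## I. INTRODUCTION

In distributed consensus averaging, each node repeatedly replaces its value by a weighted combination of its own value and those of its neighbors. The Fastest Distributed Consensus (FDC) problem asks for the symmetric weights with the largest spectral gap [2]. It is a semidefinite program whose input is the whole network.

Jafarizadeh and Jamalipour [1] asked whether part of a network can be weighted without knowing the rest. They gave closed-form weights for path, lollipop, semi-complete, ladder and palm branches. Their result needs a branch of one of these five shapes and an attachment by a single bridge. The weight of that bridge still depends on the whole network.

Here we remove all three restrictions. Exact optimality cannot survive in this generality, so we determine how much is lost. The answer is governed by the number $k$ of nodes at which the branch is attached.

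- Every branch has fixed weights that lose a factor $O(k\log 2k)$ in every network. The other edges can be weighted without knowing the branch (Theorem 1).
- Any number of node-disjoint induced branches, each attached at no more than $k$ nodes, can use these weights together. The loss is $O(k^{3/2})$, and $O(k)$ against the best nonnegative weights (Theorem 2).
- For some branches every choice of weights loses a factor $\Omega(k)$ in some network (Theorem 3).
- For attachment by one bridge, a list of $m$ weightings loses a factor $1+\Theta(1/m)$ in the worst case (Theorem 4).

The main difficulty is that the FDC problem allows negative weights. The part of an optimal Laplacian that lies on a branch need not then be positive semidefinite, and the branch may rely on its surroundings to compensate. Lemmas 2 and 3 bound this effect in terms of $k$ alone.

Section II reviews earlier work and Section III fixes notation. Section IV states the results, Section V gives examples and Section VI contains the proofs. Section VII compares the result with standard weighting rules, and Section VIII concludes.

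## II. RELATED WORKS

Xiao and Boyd [2] formulated the FDC problem. Boyd, Diaconis and Xiao [3] studied its counterpart for Markov chains, and [4] shows how symmetry reduces such problems.

The closest works are [1] and its continuations. In [5], chains of rhombi are added to the list of branches. In [6], the question is studied for reversible chains on clique lifts of paths and on palms, again attached to one node. These papers seek exact formulas for particular families. Our theorems give approximation guarantees for all branches, and they do not replace exact formulas where those hold.

For general graphs, the maximum-degree chain is within a factor of the order of the maximum degree of the fastest chain; see [3] and the discussion in [7]. Our factors do not involve the degrees. Distributed solvers such as [8] reach the optimum, but the weights they produce depend on the whole network.

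Several of our tools are classical. Lemma 1 adapts the determinant argument of Kiefer and Wolfowitz [9]; see [10] for design criteria applied to Laplacians. Dual solutions are read as embeddings of the nodes, as in [11], [12]. Lemma 2 uses the ground-state (Doob) transform and the identity behind IMS localization [13]. Lemma 3 uses Gaussian kernels [14] and the Fourier method familiar from Bernstein's inequality. Lemma 4 is a series-resistance calculation, related to the criterion of [15] for signed Laplacians.

## III. PRELIMINARIES

Throughout, $C$ denotes an absolute constant that may change from line to line. Vectors and matrices on a subgraph are extended by zero when needed, and a product of two vectors is taken entrywise.

### A. Distributed Consensus Averaging

A *Laplacian* on a graph is a matrix
$$L=\sum_{uv}w_{uv}(e_u-e_v)(e_u-e_v)^T,$$
with one real weight for each edge. A *network* is a connected graph $G=(V,E)$ with $n\ge2$ nodes. Put $J=\mathbf 1\mathbf 1^T/n$ and $\operatorname{Var}f=f^T(I-J)f$.

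The averaging matrix is $W=I-L$. Its second largest eigenvalue modulus (SLEM) is $\|W-J\|$, and the *gap* is $\gamma(L)=1-\|W-J\|$. For $0\le a\le1$,
$$\gamma(L)\ge a\iff a(I-J)\preceq L\preceq(2-a)I.\tag{1}$$
Let $\gamma^*(G)$ be the largest gap, and let $\gamma^+(G)$ be the largest gap with nonnegative edge weights. Then $0<\gamma^+\le\gamma^*\le1$.

### B. Branches

A *branch* $(H,P)$ is a graph $H$ on a node set $U$, together with a set $P\subseteq U$ of $k\ge1$ *ports* that meets every component of $H$. The nodes of $U\setminus P$ are *inner*. A network $G$ *contains* the branch if $H$ is a subgraph of $G$ and every edge of $G$ at an inner node belongs to $H$. The remaining edges, on the node set $(V\setminus U)\cup P$, form the *complementary branch* $(H',P)$.

For a Laplacian $L$ on a subgraph, $\gamma(G\mid L)$ is the largest gap when the weights of that subgraph are fixed at those of $L$ and all other weights are free. Independence of the rest of the network, in the sense of [1], means that $\gamma(G\mid L)=\gamma^*(G)$ for all the networks considered.

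### C. Semidefinite Programming

We use the following form of strong duality [16]. Suppose the program
$$\max\Big\{\sum_e c_ew_e:\ 0\preceq\sum_e w_eF_e\preceq I\Big\}$$
is strictly feasible and has finite value. Then there are $Y,Z\succeq0$ such that $\operatorname{tr}Y$ equals that value and $c_e+\operatorname{tr}(ZF_e)=\operatorname{tr}(YF_e)$ for all $e$.

## IV. NEAR-OPTIMAL WEIGHTS

### A. Canonical Weights of a Branch

Let $\mathcal D$ be the compact convex set of Laplacians on $H$ with $0\preceq L\preceq I$. Let $\mathcal O$ be the space of vectors on $U$ that vanish on $P$. Define
$$V_1(g)=\|g\|^2-(\mathbf 1^Tg)^2/|U|,\qquad V_2(g)=(\mathbf 1^Tg)^2.$$
For $i=1,2$, choose $L_i\in\mathcal D$ with the largest $a_i$ such that
$$g^TL_ig\ge a_iV_i(g)\quad\text{for all }g\in\mathcal O.\tag{2}$$
If there are no inner nodes, take $L_1=L_2=0$. Otherwise small positive weights show that $a_1>0$, so $L_1$ is positive definite on $\mathcal O$.

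For $L\in\mathcal D$, define the Schur complement $T(L)$ on the ports by
$$b^TT(L)b=\min\{f^T(L_1+L_2+L)f:\ f|_P=b\}.$$
Let $\mathcal R\subseteq\mathbb R^P$ consist of the vectors that sum to zero over the ports of each component. Choose $L_3\in\mathcal D$ to maximize the determinant of $T(L)$ on $\mathcal R$, with $L_3=0$ if $\mathcal R=\{0\}$. Put
$$M=L_1+L_2+L_3,\qquad L^\circ_H=M/6.$$
We call the weights of $L_H^\circ$ *canonical*. They come from three convex programs that involve only $(H,P)$. Any choice of maximizers will do.

### B. An Arbitrary Branch

**Theorem 1.** *Let $(H,P)$ be any branch with $k$ ports. For every network $G$ containing it, with complementary branch $(H',P)$,*
$$\gamma(G\mid L_H^\circ)\ \ge\ \gamma(L_H^\circ+L_{H'}^\circ)\ \ge\ \frac{\gamma^*(G)}{Ck\log 2k}.$$

In the middle term no weight depends on both sides.

### C. Several Branches

**Theorem 2.** *Let $G$ contain any number of node-disjoint branches $(H_i,P_i)$. Suppose each $H_i$ is an induced subgraph and has at most $k$ ports. Then*
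$$\gamma\Big(G\,\Big|\sum_iL_{H_i}^\circ\Big)\ \ge\ \max\Big\{\frac{\gamma^*(G)}{Ck^{3/2}},\ \frac{\gamma^+(G)}{288\,k}\Big\}.$$

### D. The Loss That Cannot Be Avoided

**Theorem 3.** *Let $k\ge2$, and let $H$ be the star $K_{1,k}$ with its leaves as ports. For every Laplacian $L$ on $H$ there is a network $G$, containing $H$ as an induced branch, with*
$$\gamma(G\mid L)\le\frac{64}{k}\,\gamma^+(G).$$

Thus Theorem 1 is sharp up to the logarithm, and the second bound of Theorem 2 is sharp up to the constant.

### E. A Branch Attached by a Bridge

Let $H$ be connected, with a root $r$. A *bridge extension* of $H$ is a network obtained by joining $r$ by one edge to an arbitrary connected graph disjoint from $H$. This is the setting of [1]. As there, the weight of the bridge is free.

**Theorem 4.** *Let $m\ge1$.*

*(a) Every connected rooted graph $H$ has Laplacians $L^{(0)},\dots,L^{(m-1)}$ such that every bridge extension $G$ satisfies*
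$$\max_j\gamma(G\mid L^{(j)})\ge\frac{\gamma^*(G)}{1+1/m}.$$
*In particular, one fixed weighting always attains half of the optimal gap.*

*(b) Let $H=K_{1,d}$ be rooted at its center, with $d$ large in terms of $m$. For any $m$ Laplacians on $H$, some bridge extension satisfies*
$$\max_j\gamma(G\mid L^{(j)})\le\frac{\gamma^*(G)}{1+1/(20m)}.$$

## V. EXAMPLES

### A. Links Inside a Network

A path, a ladder or any other connected graph that is attached at two nodes is a branch with $k=2$, even if it lies on cycles of the network. By Theorem 2, any number of node-disjoint induced links of this kind can be weighted in advance. The total loss is an absolute constant.

### B. Palm Branch

The star $K_{1,d}$ with its bridge is the shortest palm of [1], where the leaf edges receive weight $1/(d+1)$. Let $d\ge2$, and let the other side of the bridge be a single node. The difference of two leaf indicators is an eigenvector, so these weights give a gap of at most $1/(d+1)$. The network is $K_{1,d+1}$, and the constant weight $2/(d+3)$ gives the larger gap $2/(d+3)$.

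The palm formula therefore needs an assumption on the rest of the network. Theorem 4(b) shows that for large $d$ no other formula can avoid this.

## VI. PROOF OF THE RESULTS

### A. Harmonic Vectors

Call a vector $x$ on $U$ *harmonic* if $(Mx)_v=0$ at every inner node. Since $M$ is positive definite on $\mathcal O$, every $f$ has a unique decomposition
$$f=x+g,\qquad x\text{ harmonic},\quad g\in\mathcal O,\qquad f^TMf=x^TMx+g^TMg.\tag{3}$$

**Lemma 1.** *Let $x$ be harmonic. Then $x^TLx\le k\,x^TMx$ for all $L\in\mathcal D$. If $x^TMx\le1$, there are Euclidean vectors $y_v,z_v$, for $v\in U$, such that $\sum_v|y_v|^2\le k$ and*
$$(x_u-x_v)^2+|z_u-z_v|^2=|y_u-y_v|^2\quad\text{on every edge of }H.\tag{4}$$

*Proof.* Small positive weights make $T(L)$ positive definite on $\mathcal R$, so $T(L_3)$ is positive definite there too. Take a $T(L_3)$-orthonormal basis of $\mathcal R$, and let $x_1,\dots,x_s$ be its harmonic extensions. Here $s\le k$.

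The derivative of $\log\det T$ at $L_3$ in the direction $L-L_3$ is $\sum_ix_i^T(L-L_3)x_i$. It is nonpositive, so
$$\sum_ix_i^TLx_i\le\sum_ix_i^TL_3x_i\le\sum_ix_i^TMx_i=s.$$
Up to a vector that is constant on components, $x=\sum_i\theta_ix_i$ with $|\theta|^2=x^TMx$. Since $L\succeq0$, the Cauchy–Schwarz inequality gives the first claim.

Now apply Section III-C to $\max_{L\in\mathcal D}x^TLx$, on the orthogonal complement of the vectors that are constant on components. Small positive weights are strictly feasible there, and the value is at most $k$. Writing $Y$ and $Z$ as Gram matrices gives (4). ∎

### B. Vectors That Vanish on the Ports

Let $G$ contain $(H,P)$, and let $L^*$ be a Laplacian on $G$ with gap $\gamma>0$. Let $A$ be its principal submatrix on $U$. Then $0\preceq A\preceq2I$, and $A\mathbf 1$ vanishes at the inner nodes. Hence $\mu=\mathbf 1^TA\mathbf 1$ satisfies $\mu=\mathbf 1_P^TA\mathbf 1\le\sqrt{2k\mu}$. It follows that
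$$\mu\le2k,\qquad\|A\mathbf 1\|\le\sqrt{2\mu}\le2\sqrt k.\tag{5}$$

**Lemma 2.** *For $g\in\mathcal O$, with the variance taken on $G$,*
$$\gamma\operatorname{Var}g\le6k\,g^TMg.$$

*Proof.* Consider families $(\psi_p)_{p\in P}$ of nonnegative vectors on $U$ with $\sum_p\psi_p=\mathbf 1$ and $\psi_p(p)=1$. Put
$$\mathcal E_p=(\psi_p-\mathbf 1/k)^TA(\psi_p-\mathbf 1/k).$$
The family that equals $1/k$ at all inner nodes has $\mathcal E_p\le2$ for every $p$. Among all families with these bounds, choose one minimizing $\sum_p\mathcal E_p$.

We claim that
$$\psi_p(v)(A\psi_p)_v\le0\quad\text{for every inner node }v.\tag{6}$$
Suppose both factors are positive. Since $\sum_p(A\psi_p)_v=(A\mathbf 1)_v=0$, some port $p'$ has $(A\psi_{p'})_v<0$. Moving a small amount from $\psi_p(v)$ to $\psi_{p'}(v)$ decreases both $\mathcal E_p$ and $\mathcal E_{p'}$, a contradiction.

Also, by Cauchy–Schwarz and (5), every $v\in U$ satisfies
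$$|(A\psi_p)_v|\le\sqrt2\,\big(\sqrt{\mathcal E_p}+\sqrt\mu/k\big)\le4.\tag{7}$$

Define symmetric matrices $N_p$ by
$$f^TN_pf=(\psi_pf)^TA(\psi_pf)-\sum_vf_v^2\,\psi_p(v)(A\psi_p)_v.$$
Their row sums are zero. The off-diagonal entry $\psi_p(u)\psi_p(v)A_{uv}$ vanishes when $u,v$ are both ports. Any other nonzero off-diagonal entry comes from an edge at an inner node. So $N_p$ is a Laplacian on $H$.

If $f_p=0$, the ports contribute nothing to the last sum, and (6) gives
$$f^TN_pf\ge(\psi_pf)^TA(\psi_pf)\ge0.$$
As $N_p\mathbf 1=0$, this proves $N_p\succeq0$. Put $N=\sum_pN_p$. From $\sum_p\psi_p^2\le\mathbf 1$ and (7) we get $N\preceq6I$, so $N/6\in\mathcal D$.

For $g\in\mathcal O$ we have $g=\sum_p\psi_pg$, and therefore
$$\gamma\operatorname{Var}g\le g^TAg\le k\sum_p(\psi_pg)^TA(\psi_pg)\le k\,g^TNg.$$
Finally, $\operatorname{Var}g=V_1(g)+\delta V_2(g)$, where $\delta=1/|U|-1/n\ge0$. Using $N/6$ as a competitor in (2) gives $a_1\ge\gamma/(6k)$ and $a_2\ge\delta\gamma/(6k)$. Adding the two inequalities (2) completes the proof. ∎

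### C. An Estimate for Signed Weights

The vectors $z_v$ that Lemma 1 gives for the two sides need not agree on the ports. The next lemma needs (4) only away from the ports.

**Lemma 3.** *Let $A$ be real symmetric with $0\preceq A\preceq2I$, and let $\mu=\mathbf 1^TA\mathbf 1$. Call $uv$ an edge if $u\ne v$ and $w_{uv}:=-A_{uv}\ne0$. Let $x$ be a real vector and put $t_{uv}=x_u-x_v$. Let $q_v\ge0$, let $S=\{v:q_v\le1/2\}$, and let $\kappa\ge\max\{2,\mu,\sum_vq_v^2\}$. Assume that*

*(i) $|t_{uv}|\le q_u+q_v$ on every edge;*

*(ii) there are vectors $y_v,z_v$, for $v\in S$, with $|y_v|\le q_v$, that satisfy the identity (4) on every edge inside $S$.*

*Then*
$$\sum_{\text{edges}}w_{uv}t_{uv}^2\le C\kappa\,(\log\kappa+\sqrt\mu).$$

*Proof. Step 1: the edges inside $S$.* The matrix
$$\Theta_{uv}=\exp\big(|y_u|^2+|y_v|^2-|z_u-z_v|^2\big),\qquad u,v\in S,$$
is a rescaled Gaussian kernel, so it is positive semidefinite. By its power series, $\exp(2y_u\cdot y_v)-1$ is a Gram matrix $\eta_u\cdot\eta_v$, and $|\eta_v|^2\le3q_v^2$.

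By (ii), we have $\Theta_{uv}=e^{t_{uv}^2}(1+\eta_u\cdot\eta_v)$ on edges and on the diagonal. Therefore
$$0\le\sum_{u,v\in S}A_{uv}\Theta_{uv}=\mathbf 1_S^TA\mathbf 1_S-2\sum_{\text{edges in }S}w_{uv}\big(e^{t_{uv}^2}-1\big)+\sum_{u,v\in S}A_{uv}e^{t_{uv}^2}\,\eta_u\cdot\eta_v.$$
At most $4\kappa$ nodes lie outside $S$, so the first term is at most $(\sqrt\mu+\sqrt{8\kappa})^2\le C\kappa$.

In the last term only pairs with $|t_{uv}|\le1$ contribute. By Appendix A, $e^{t^2}=\int e^{i\xi t}d\nu(\xi)$ on $[-1,1]$, with $\int d|\nu|\le C$. For each $\xi$,
$$\Big|\sum_{u,v\in S}A_{uv}e^{i\xi(x_u-x_v)}\eta_u\cdot\eta_v\Big|\le2\sum_v|\eta_v|^2\le6\kappa.$$
Hence
$$\sum_{\text{edges in }S}w_{uv}\big(e^{t_{uv}^2}-1\big)\le C\kappa.\tag{8}$$

*Step 2: one scale at a time.* Put $\rho(\omega)=|\omega|+\omega^2$ and
$$F(\omega)=\sum_{\text{edges}}2w_{uv}(1-\cos\omega t_{uv}).$$
Let $\Gamma\ge0$ be the least number with $F(\omega)\le\Gamma^2\rho(\omega)^2$ for all real $\omega$. It is finite. Letting $\omega\to0$ shows that $\sum w_{uv}t_{uv}^2\le\Gamma^2$, so it suffices to bound $\Gamma$. The vector $\varphi_\xi(v)=e^{i\xi x_v}$ satisfies
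$$\varphi_\xi^*A\varphi_\xi=\mu+F(\xi)\le\big(\sqrt\mu+\Gamma\rho(\xi)\big)^2.\tag{9}$$

Give a node the *level* $j\in\mathbb Z$ if $2^{j-1}<2q_v\le2^j$, and the level $-\infty$ if $q_v=0$. The level of an edge is the larger level of its ends. Edges of level $j$ have $|t_{uv}|\le2^j$, and those of level $-\infty$ contribute nothing. The edges inside $S$ are those of level at most $0$.

Let $n_j$ count the nodes of level $j$, and put $\bar n_j=\sum_{i\ge j}n_i$. Then
$$\sum_j4^jn_j\le16\kappa,\qquad\sum_j4^j\bar n_j\le22\kappa,\qquad 2^j\le4\sqrt\kappa\ \text{ if }n_j>0.\tag{10}$$

Let $h$ be even with $h(0)=0$, and suppose $h(t)=\int e^{i\xi t}d\nu(\xi)$ for $|t|\le2^j$. Write $\Sigma_j(h)$ for the sum of $w_{uv}h(t_{uv})$ over the edges of level $j$. Let $B$ be the set of nodes of level $j$. Let $\chi$ equal $1$ on higher levels, $1/2$ on $B$ and $0$ elsewhere. Then
$$\Sigma_j(h)=-\sum_{u\in B}\sum_v(1-\chi_v)A_{uv}h(x_v-x_u)=-\int(\mathbf 1_B\varphi_\xi)^*A(\varphi_\xi-\chi\varphi_\xi)\,d\nu(\xi).$$
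Bound the term with $\varphi_\xi$ by Cauchy–Schwarz for $A$ and (9). Bound the term with $\chi\varphi_\xi$ by $\|A\|\le2$. This gives
$$|\Sigma_j(h)|\le\big(\sqrt{2n_j\mu}+2\bar n_j\big)\int d|\nu|+\sqrt{2n_j}\,\Gamma\int\rho\,d|\nu|.\tag{11}$$

*Step 3: summing the scales.* Fix $\omega\ne0$ and write $\Omega=\rho(\omega)^2$. Put
$$h_1(t)=2(1-\cos\omega t),\qquad h_0(t)=h_1(t)-\omega^2\big(e^{t^2}-1\big).$$
By (8),
$$F(\omega)\le C\kappa\Omega+\sum_{j\ge1}\Sigma_j(h_1)+\sum_{j\le0}\Sigma_j(h_0).\tag{12}$$

For $j\ge1$, the function $h_1$ has a representation on $[-2^j,2^j]$ with
$$\int d|\nu|\le C\Omega4^j,\qquad\int\rho\,d|\nu|\le C\Omega2^j.$$
If $|\omega|2^j\le1$, this follows from Appendix A with $\ell=2^j$ and $b=C\omega^24^j$. Otherwise take $\nu=2\delta_0-\delta_\omega-\delta_{-\omega}$ and use $\rho(\omega)>2^{-j}$.

There are at most $C\log\kappa$ occupied positive levels. So (10), (11) and Cauchy–Schwarz give
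$$\sum_{j\ge1}|\Sigma_j(h_1)|\le C\Omega\sum_{j\ge1}\big(4^j\sqrt{n_j\mu}+4^j\bar n_j+2^j\sqrt{n_j}\,\Gamma\big)\le C\Omega\big(\kappa\sqrt\mu+\kappa+\Gamma\sqrt{\kappa\log\kappa}\big).$$

The function $h_0$ and its first three derivatives vanish at $0$, and $|h_0^{(4)}|\le C\Omega$ on $[-2,2]$. For $j\le0$, Appendix A with $\ell=2^j$ and $b=C\Omega16^j$ gives $\int d|\nu|\le C\Omega16^j$ and $\int\rho\,d|\nu|\le C\Omega4^j$. Thus
$$\sum_{j\le0}|\Sigma_j(h_0)|\le C\Omega\sum_{j\le0}\big(16^j\sqrt{n_j\mu}+16^j\bar n_j+4^j\sqrt{n_j}\,\Gamma\big)\le C\Omega\big(\sqrt{\kappa\mu}+\kappa+\Gamma\sqrt\kappa\big).$$

Insert both sums in (12). Since $\omega$ was arbitrary,
$$\Gamma^2\le C\big(\kappa+\kappa\sqrt\mu+\Gamma\sqrt{\kappa\log\kappa}\big).$$
Solving this quadratic inequality proves the lemma. ∎

### D. Proof of Theorem 1

Let $L^*$ be optimal for $G$. Let $M'$ be the matrix of Section IV-A for $H'$, and put $\bar M=M+M'$.

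Suppose $x$ is harmonic on both sides and $x^T\bar Mx\le1$. Lemma 1 gives vectors $y,z$ on $H$ and $y',z'$ on $H'$, which we place in one Euclidean space. Put $q_v=|y_v|$ at inner nodes of $H$ and $q_v=|y'_v|$ at inner nodes of $H'$. At ports put $q_v=\max\{1,|y_v|,|y_v'|\}$.

Then $\sum q_v^2\le3k$, and (4) gives condition (i) of Lemma 3. No port lies in $S$, so an edge inside $S$ joins two inner nodes of the same side. This gives condition (ii). Apply Lemma 3 with $A=L^*$, $\mu=0$ and $\kappa=3k$. By homogeneity,
$$x^TL^*x\le Ck\log(2k)\,x^T\bar Mx\tag{13}$$
for every $x$ that is harmonic on both sides.

Given $f$ on $V$, use (3) on each side to write $f=x+g+g'$. By (1), (13) and Lemma 2,
$$\gamma^*\operatorname{Var}f\le3\big(x^TL^*x+6k\,g^TMg+6k\,g'^TM'g'\big)\le Ck\log(2k)\,f^T\bar Mf.$$
Since $L_H^\circ+L_{H'}^\circ=\bar M/6\preceq I$, the theorem follows from (1). ∎

### E. Proof of Theorem 2

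Let $L^*$ attain $\gamma=\gamma^*$, or let it have nonnegative weights and attain $\gamma=\gamma^+$. Write $L^*=\sum_iL_i^*+L_{\rm rest}$, where $L_i^*$ is its part on $H_i$. Let $A_i$ be its principal submatrix on the nodes of $H_i$, and put $M_i=6L_{H_i}^\circ$.

As $H_i$ is induced, $A_i=L_i^*+\operatorname{diag}(A_i\mathbf 1)$. So (5) and disjointness give
$$L_{\rm rest}\preceq(2+2\sqrt k)I.\tag{14}$$

For $x$ harmonic on $H_i$, we claim that
$$x^TL_i^*x\le\beta\,x^TM_ix,$$
with $\beta=Ck^{3/2}\ge24k$ in the first case and $\beta=24k$ in the second.

In the first case, normalize so that $x^TM_ix\le1$ and take $y$ from Lemma 1. Put $q_v=|y_v|$ at inner nodes and $q_v=\max\{1,|y_v|\}$ at ports. Lemma 3 applies to $A_i$ with $\kappa=2k$ and $\mu\le2k$, and gives the claim. In the second case $0\preceq L_i^*\preceq L^*\preceq2I$, so Lemma 1 applies directly to $L_i^*/2$.

Given $f$, use (3) on each branch to write $f=x+\sum_ig_i$, where $x=f$ away from the inner nodes. Then $x^TL_{\rm rest}x=f^TL_{\rm rest}f$.

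Let $H_1$ be a largest branch. Every other branch has at most $n/2$ nodes, so $\|g_i\|^2\le2\operatorname{Var}g_i$ for $i>1$. Hence
$$\operatorname{Var}\sum_ig_i\le2\operatorname{Var}g_1+2\sum_{i>1}\|g_i\|^2\le4\sum_i\operatorname{Var}g_i.$$
Lemma 2 now gives
$$\frac\gamma2\operatorname{Var}f\le x^TL^*x+24k\sum_ig_i^TM_ig_i\le f^TL_{\rm rest}f+\beta\sum_if^TM_if.$$
So the Laplacian $\sum_iM_i/6+L_{\rm rest}/(6\beta)$ is at least $\frac{\gamma}{12\beta}(I-J)$. By (14) it is at most $I$. Its gap is therefore at least $\gamma/(12\beta)$. ∎

### F. Proof of Theorem 3

Let $o$ be the center, and number the ports so that the edge to port $1$ has the least weight $w_1$. Form $G$ by making each port $i$ a node of its own clique $Q_i$, with $|Q_1|=|Q_2|=k$ and $|Q_i|=2$ for $i>2$.

Suppose a completion of $L$ has gap $a>0$. Its diagonal entry at $o$ is at most $2$, so $w_1\le2/k$. The indicator of $Q_1$ has variance at least $k/2$, and its Laplacian form equals $w_1$. Hence $a\le4/k^2$.

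For comparison, use the weight $1/(2|Q_i|)$ inside $Q_i$, the weight $1/8$ on the first two star edges, and $1/(4k)$ on the other star edges. The resulting Laplacian $\tilde L$ has norm at most $1/2+1$. Moreover,
$$\operatorname{Var}f\le\sum_v(f_v-f_o)^2\le\sum_i|Q_i|\big(3\operatorname{Var}(f|_{Q_i})+2(f_i-f_o)^2\big)\le16k\,f^T\tilde Lf.$$
So $\gamma^+(G)\ge1/(16k)$, and the theorem follows. ∎

### G. Proof of Theorem 4

For a symmetric matrix $Q$ and a vector $v$, put
$$R(Q,v)=\sup_f\,(2v^Tf-f^TQf)\in[0,\infty].$$
This is infinite unless $Q\succeq0$. It is nonincreasing and lower semicontinuous in $Q$, and it is additive over direct sums. For $\lambda>0$ we have $R(\lambda Q,v)=R(Q,v)/\lambda$ and
$$Q\succeq\lambda vv^T\iff R(Q,v)\le1/\lambda.\tag{15}$$

For a Laplacian $L$ on a rooted graph with node set $U$, put $c=e_r-\mathbf 1/|U|$ and define
$$\Delta_a(L)=R\big(L-a(I-J),\,c\big)+R\big((2-a)I-L,\,e_r\big),$$
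where $J$ is taken on $U$. This is nondecreasing in $a$.

**Lemma 4.** *Let $L,L'$ be Laplacians on the two sides $U,U'$ of a bridge, rooted at its ends. Put $\sigma=1/|U|+1/|U'|$, and let $0<a\le1$. Some weight on the bridge gives a gap of at least $a$ if and only if*
$$\Delta_a(L)+\Delta_a(L')\le\sigma/a.$$

*Proof.* Denote the two terms of $\Delta_a(L)$ by $R_1,R_2$, and those of $\Delta_a(L')$ by $R_1',R_2'$. Let $w$ be the bridge weight. For a vector with parts $f,f'$ and difference $t$ across the bridge, the total variance is
$$\operatorname{Var}f+\operatorname{Var}f'+(t-c^Tf+c'^Tf')^2/\sigma.$$
Adding a constant to $f$ changes $t$ alone, so $t$ can be treated as a free variable. By (15), the lower inequality in (1) holds exactly when $w>0$ and $R_1+R_1'+1/w\le\sigma/a$. For $w>0$, the upper inequality holds exactly when $R_2+R_2'\le1/w$. Since $R_2>0$, eliminating $w$ proves the lemma. ∎

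*Part (a).* We may assume that $H$ has an edge. Let $L_H$ be optimal for $H$ alone, with gap $\gamma_H$. Put $\alpha_j=j\gamma_H/m$ and $\theta=m/(m+1)$.

For $0\le j<m$, let $\Lambda_j$ minimize $\Delta_{\alpha_j}$ over the Laplacians on $H$. A minimizer exists by compactness and lower semicontinuity. Define
$$L^{(j)}=\theta\Lambda_j+(1-\theta)L_H.$$

Let $L,L'$ be the two sides of an optimal Laplacian for $G$, with gap $\gamma$. By Lemma 4, $\Delta_\gamma(L)$ is finite, so $\gamma\le\gamma_H$. Choose $j<m$ with $\alpha_j\le\gamma\le\alpha_{j+1}$.

We have $\theta\alpha_j+(1-\theta)\gamma_H=\theta\alpha_{j+1}$. Using (1) for $L_H$, we obtain
$$\Delta_{\theta\gamma}(L^{(j)})\le\Delta_{\theta\alpha_{j+1}}(L^{(j)})\le\frac{\Delta_{\alpha_j}(\Lambda_j)}\theta\le\frac{\Delta_{\alpha_j}(L)}\theta\le\frac{\Delta_\gamma(L)}\theta.$$
Also $\Delta_{\theta\gamma}(\theta L')\le\Delta_\gamma(L')/\theta$. By Lemma 4, the Laplacians $L^{(j)}$ and $\theta L'$ can be joined with gap at least $\theta\gamma$.

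*Part (b).* Put
$$\phi(s)=\frac1s+\frac1{2-s}+2,\qquad s_i=\frac32+\frac i{4m},\qquad\tau_i=s_i\phi(s_i)\qquad(0\le i\le m).$$
Let $G_i$ be the extension whose other side is a clique with $\lceil d/(\tau_i-1)\rceil$ nodes. Then $d\sigma\to\tau_i$ as $d\to\infty$.

Give the star edges the weight $s_i/d$, and use $L'=I-J$ on the clique. The nonzero eigenvalues of the star are $s_i/d$ and $s_i(d+1)/d$, the latter with eigenvector $c$. For fixed $0<u<s_i$ and $a=u/d$, we get
$$\Delta_a(L)+\Delta_a(L')\to\phi(s_i)<\tau_i/u.$$
Lemma 4 therefore gives $d\,\gamma^*(G_i)\ge s_i-o(1)$.

Now fix any star weights with sum $s$, and suppose a completion in $G_i$ has gap $a>0$. The indicator of a leaf with the least weight gives $da\le(1+o(1))s$. Testing both terms of $\Delta_a$ on multiples of $e_r$ gives $0<s<2$ and
$$\Delta_a(L)\ge(1-1/|U|)^2\Big(\frac1s+\frac1{2-s}\Big).$$
The same test on the clique gives $\Delta_a(L')\ge2-o(1)$. Hence $da\le(1+o(1))\tau_i/\phi(s)$. All error terms are uniform in the weights, and
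$$\frac{\gamma^*(G_i)}a\ge(1-o(1))\max\Big\{\frac{s_i}s,\frac{\phi(s)}{\phi(s_i)}\Big\}\ge(1-o(1))\Big(1+\frac{|s-s_i|}2\Big).$$
The last step uses the convexity of $\phi$ and the bound $\phi'\ge\phi/2$ on $[3/2,2)$.

The $m+1$ points $s_i$ are spaced $1/(4m)$ apart. Given $m$ weightings, some $s_i$ is therefore at distance at least $1/(8m)$ from all their sums. In $G_i$ each weighting then loses a factor of at least $(1-o(1))(1+1/(16m))$. This exceeds $1+1/(20m)$ for large $d$. ∎

## VII. CONVERGENCE RATES OF STANDARD WEIGHTS

The maximum-degree, Metropolis–Hastings and best constant weights, which [1] uses for comparison, have no guarantee in terms of $k$. To see this, join two copies of $K_d$ by a bridge. Each of the three rules gives the bridge a weight of at most $2/d$. The indicator of one clique has variance $d/2$, so the gap is at most $4/d^2$.

With $I-J$ on each clique we have $\Delta_a\le2/(1-a)$, and Lemma 4 gives $\gamma^*\ge1/(2d+1)$. The three rules thus lose a factor of at least $d^2/(8d+4)$ on this network. The fixed branch weights of Theorem 4, suitably completed, lose at most $2$.

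## VIII. CONCLUSION

Every branch can be weighted without knowledge of the rest of the network, at a cost bounded in terms of its number of ports. The worst-case loss lies between $\Omega(k)$ and $O(k\log 2k)$ for real weights. It is $\Theta(k)$ for induced branches against nonnegative weights, and it is at most $2$ across a bridge.

We have not optimized the constants. We leave open whether the logarithm in Theorem 1 is needed, and whether the exponent $3/2$ in Theorem 2 can be lowered to $1$.

## APPENDIX A
## A FOURIER REPRESENTATION

*Let $h$ be smooth on $[-2\ell,2\ell]$, with $|h^{(s)}|\le b\ell^{-s}$ for $s=0,1,2,3$. Then $h(t)=\int e^{i\xi t}d\nu(\xi)$ for $|t|\le\ell$, where*
$$\int|\xi|^s\,d|\nu|\le Cb\ell^{-s}\qquad(s=0,1,2).$$

By scaling, take $b=\ell=1$. Multiply $h$ by a fixed smooth cutoff that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Call the product $\tilde h$, and let $d\nu=\psi(\xi)\,d\xi$ be its Fourier representation. Plancherel's theorem gives $\int(1+|\xi|)^6|\psi|^2\,d\xi\le C$. Cauchy–Schwarz then gives $\int(1+|\xi|)^2|\psi|\,d\xi\le C$. ∎
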